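# Superlinear Lower Bounds for High-Precision Gaussian Transforms on the Real RAM

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Gaussian Transform (FGT) multiplies the Gaussian kernel matrix of $N$ points in $\mathbb R^d$ by a bounded vector, with additive error $\varepsilon$, in time $N\log^{O(d)}(N/\varepsilon)$. Huang, Song, Weinstein, Yin, Zhang and Zhang made it dynamic and asked whether time $O(N)+\log^{O(d)}(N/\varepsilon)$ is possible. We show that on the real RAM it is not, already for $d=1$ and $\varepsilon=N^{-\log N}$. We use no hardness conjecture, and the machine may round reals to $O(\log N)$-bit integers and look up tables.

Suppose that $\ell=\log(\log(1/\varepsilon)/\log N)$ exceeds a suitable constant.

1. A deterministic machine needs $\Omega(Nw\ell)$ operations for $N$ insertions and $w$ density queries in dimension $w\le\frac12\log(1/\varepsilon)$, even with $Nw/4$ exact calls to analytic functions such as $\exp$. For fixed $w$ and $\log(1/\varepsilon)=N^{o(1)}$, this is tight for the number of nonlinear operations.
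2. If the points may be preprocessed for free, even a randomized machine needs time $\Omega(N\ell/\log\ell)$ on some widely spread points on a line, for $\ell\le N$.

For points in a fixed cube, we deduce that a deterministic machine without such calls can run in linear time exactly when $\varepsilon\ge N^{-O(1)}$.

## 1 Introduction

The fast multipole method [GR87] computes the interactions among $N$ points without visiting all pairs. Its version for the Gaussian kernel $\mathsf K_{ij}=e^{-\|x_i-x_j\|^2}$ is the FGT of Greengard and Strain [GS91]. Given $q\in[-1,1]^N$, it returns $z$ with
$$\|z-\mathsf Kq\|_\infty\le\varepsilon$$
using $N\log^{O(d)}(N/\varepsilon)$ operations on real numbers. Each entry of $\mathsf Kq$ is a value of the kernel density $G(t)=\sum_jq_je^{-\|t-x_j\|^2}$, so the same method serves kernel regression and density estimation.

Huang, Song, Weinstein, Yin, Zhang and Zhang [HSW+22] turned the FGT into a deterministic dynamic data structure. For points in a $w$-dimensional subspace, they bound the cost of an update or a density query by $\log^{O(w)}(N/\varepsilon)$.

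In both algorithms, every point pays for the precision. The first open problem of [HSW+22] asks whether this cost can be paid just once:

> *Can $\mathsf Kq$ be computed in time $O(N)+\log^{O(d)}(N/\varepsilon)$?*

A dynamic counterpart is whether insertions can take constant amortized time.

### 1.1 Main Result

The answer to both questions is no on the real RAM, the model in which the costs above are counted. Our machine has exact arithmetic, square roots, comparisons, arbitrary tables, and a floor instruction that returns $b$ bits. Put
$$L=\log(1/\varepsilon),\qquad \ell=\log(L/b).$$
The standard choice is $b=\Theta(\log N)$. The lower bounds assume that $\ell$ exceeds a constant.

**Theorem 1.1** (Informal version of Theorem B.1). *Let $w\le L/2$. A deterministic real RAM needs $\Omega(Nw\ell)$ nonlinear operations to process $N$ insertions of unit charges in the unit ball of $\mathbb R^w$, followed by $w$ fixed density queries. This holds even if it may make $Nw/4$ exact calls to analytic functions of one variable.*

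Such a data structure therefore has amortized insertion time $\Omega(w\ell)$, even if a query may take time $N$. For $b=\Theta(\log N)$, the static transform needs time $\Omega(N\log\log N)$ at $\varepsilon=N^{-\log N}$, and $\Omega(N\log N)$ at $\varepsilon=2^{-N^\gamma}$ for any fixed $\gamma>0$. Without the floor instruction, it needs time $\Omega(N\log\log N)$ already at $\varepsilon=1/N$.

Standard techniques give matching upper bounds.

**Theorem 1.2** (Informal version of Theorem B.2 and Corollary B.3). *Let the points lie in a fixed cube of fixed dimension, let $b=\Theta(\log N)$, and consider deterministic machines without calls. Then $\mathsf Kq$ can be approximated in time $O(N)$ if and only if $L=O(\log N)$. In dimension one, for $L=N^{o(1)}$ and large $\ell$, the optimal number of nonlinear operations is $\Theta(N\ell)$.*

Theorem 1.1 leaves open whether cheap exponentials would help. The next theorem makes all computation on the points free, including every kernel value.

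**Theorem 1.3** (Informal version of Theorem B.4). *Let $b=\Theta(\log N)$ and $\ell\le N$. A randomized real RAM that may preprocess the points without limit needs time $\Omega(N\ell/\log\ell)$ to approximate $\mathsf Kq$, for some points on a line and $q\in[0,1]^N$. This holds even if it can apply arbitrary bivariate polynomials of degree $N^{O(1)}$ at unit cost.*

The hard points here are spread over a long interval. Exact transcendental functions of the charges are not allowed, but their polynomial approximations are. The algorithm need not be linear in $q$.

**Remark on Rounding and Differentiation.** For exact computation, one can follow a generic branch and differentiate it [Str73b, BS83]. Both steps fail for approximations. A machine with floor can confine every input to an interval of length $2^{-b}$, and Theorem 1.2 shows that this helps. Also, adding $\varepsilon$ times a Chebyshev polynomial of degree $2^r$ costs $O(r)$ operations and barely changes the output, yet it changes derivatives by about $\varepsilon2^r$.

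**Notations.** Logarithms are to base two, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Volume means Lebesgue measure. The *coefficient norm* of a linear combination is the sum of the absolute values of its coefficients.

### 1.2 Related Work

**Conditional Hardness of Kernel Sums.** Nearly quadratic lower bounds for kernel problems are known under the Strong Exponential Time Hypothesis when the dimension grows with $N$ [BIS17, ACSS20, AA22, AG24]. For related geometric problems they now reach all constructible superconstant dimensions [SXY26]. They do not apply to the Gaussian kernel in fixed dimension with polylogarithmic $L$, where the FGT is nearly linear. We know of no published superlinear real RAM lower bound in that regime.

**Algebraic Lower Bounds.** The closest precedent for Theorem 1.1 is the $\Omega(N\log p)$ bound of Baur and Strassen [BS83] for computing $\sum_i x_i^p$ exactly, which rests on Strassen's degree bound [Str73a]. Ben-Or [Ben83] handles comparisons, but not floors. Bshouty, Mansour, Schieber and Tiwari [BMST97] prove an $\Omega(\log\log(1/\varepsilon))$ bound with floors for approximating one square root. We need the cost to add up over $N$ inputs.

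For exact polynomial evaluation at preprocessed points, Shoup and Smolensky [SS97] prove superlinear bounds that weaken as the depth grows. We borrow their idea of measuring the dimension of a space of products.

**Analytic Tools.** We also use the idea of Ekeland's variational principle [Eke74], local Taylor arguments in the style of Bombieri and Pila [BP89], and the trace bound on rank [Alo09]. Section F combines the area formula with Bézout's theorem, as in [YC04], and uses maximal minors, as in [GT01].

## 2 Technical Overview

Section 2.1 describes the lemma shared by both lower bounds. Sections 2.2 and 2.3 describe two ways to differentiate an approximate program.

### 2.1 Independence That Survives Rounding

One computation path is followed on a set $U\subseteq[0,1)^n$ of exponentially small volume and arbitrary shape. Take $R$ functions of the form $u^ae^{-ju}$, and form all products with one factor for each coordinate. We show that these products span a space of dimension $\Omega(R)^n$ on $U$, even after every factor is perturbed. The permitted perturbation does not shrink with $n$. If the perturbed factors come from a short program, algebraic geometry gives a smaller upper bound on the same dimension.

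### 2.2 Differentiating a Single Output

Suppose that a path outputs $F\approx\sum_ie^{-u_i}$. We add to $F$ a small barrier function built from the tests on the path. A minimization then finds, near each typical input $y$, a point where the gradient of the modified program is close to $(-e^{-y_i})_i$. One approximate sum thus yields $n$ approximate exponentials.

### 2.3 Differentiating All Outputs at Once

With free preprocessing, we differentiate with respect to the charges, and we need the entire Jacobian at one point. Bézout's theorem bounds the average size of each minor of the Jacobian of the error. So at some input, the error has large derivatives in only a few directions. We use many separate clusters of points and discard the clusters needed to cancel those directions. What remains is a linear circuit to which Section 2.1 applies.

## 3 Conclusion and Future Directions

On the real RAM, the cost of precision in the Gaussian transform cannot be confined to an additive polylogarithmic term. In a fixed cube, deterministic linear time ends exactly at inverse-polynomial error.

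Our bounds are far below the $\log^{O(w)}(N/\varepsilon)$ cost per operation in [HSW+22]. They are tight for nonlinear operations in the cases stated above. For total time, a factor $\ell$ remains even on an interval. We also do not decide whether a machine with floor can achieve linear time when $\varepsilon=N^{-O(1)}$ and the points are widely spread.

# Appendix

**Roadmap.** Section A defines the models and lists the facts we cite. Section B states the results, and Section C proves the upper bounds. Section D proves Theorem B.1, using a lemma proved in Section E. Section F treats free preprocessing.

## A Preliminaries

### A.1 Models

**Definition A.1** (Real RAM). The machine applies $+,-,\times,\div,\sqrt{\ }$ and sign tests to real registers. It also has integer words, which it may process arbitrarily, use as addresses, and convert to reals. The floor instruction turns a real in $[0,2^b)$ into a word, where $b\ge1$. For $b=1$ this is just a comparison. The machine may read tables of reals that depend on $N,w,\varepsilon$ but not on the input.

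Where stated, it may also make *calls*. A call evaluates exactly a real-analytic function defined on an open interval. The *nonlinear operations* are tests, floors, calls, square roots, divisions, and multiplications other than by table entries.

**Definition A.2** ($b$-program). A *skeleton* is a rooted tree of fan-out at most $2^b$. Initially there are $N$ registers, holding $q$. Each non-root node names two earlier registers on its path and creates a new one. Each leaf names $N$ output registers.

A *$b$-program* assigns to each non-root node a *gate*, which computes the new register from the two named ones. A gate is a smooth function $g$ on an open subset of $\mathbb R^2$ such that some real polynomial $P$ of degree at most $2^b$ satisfies
$$P(x,y,g(x,y))=0,\qquad \partial_3P(x,y,g(x,y))\ne0.$$
The path taken may be any measurable function of $q$, provided the gates on it are defined. The gates and the choice of path may depend arbitrarily on the points.

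Constants, arithmetic operations, positive square roots and bivariate polynomials of degree at most $2^b$ are all gates.

### A.2 Algebraic Facts

The degree of a complex affine algebraic set is the sum of the degrees of its irreducible components.

**Fact A.3** (Bézout; see [Hei83, BCS97]). *We have $\deg(V\cap V')\le\deg V\cdot\deg V'$. In particular, a square polynomial system has at most as many nonsingular solutions as the product of its degrees.*

**Fact A.4** ([Cha89], summed over components). *If $\dim V\le r$, then the polynomials of degree at most $D$ restrict to a space of functions on $V$ of dimension at most $\deg V\cdot\binom{D+r}{r}$.*

Expanding $(1+1/k)^{D+r}$ shows that, for every $k\ge1$,
$$\binom{D+r}{r}\le(k+1)^re^{D/k}.\tag{1}$$

**Fact A.5** (Backward chain rule [BS83]). *Suppose a straight-line program uses affine operations, $E$ calls, and $M$ products, reciprocals and positive square roots. It can be extended to compute the gradient of its output. The extension uses affine operations, $O(M+E)$ products and reciprocals, and the derivatives of the called functions at the same $E$ arguments.*

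**Fact A.6** ([BM74, Str73a]; see [BCS97]). *Given $p\ge2$ reals $\xi_j$, one can evaluate a polynomial of degree less than $p$ at all of them with $O(p\log p)$ nonlinear operations and $O(p\log^2p)$ operations in total. The same bounds hold for computing $\sum_jq_j\xi_j^r$ for all $r<p$.*

The last quantities are the first coefficients of the power series $\sum_jq_j/(1-\xi_jZ)$, whose fractions are added along a binary tree.

## B Our Result

Below, $\ell_0$ is a large absolute constant and $c>0$ is a small one.

**Theorem B.1** (Insertions and a few queries). *Let $\ell\ge\ell_0$ and $w\le L/2$. Put $t_a=-\frac{\sqrt w}{2}e_a$, where $e_1,\dots,e_w$ is the standard basis. Suppose a deterministic real RAM receives $N$ sources of unit charge in the unit ball of $\mathbb R^w$, makes at most $Nw/4$ calls, and returns each of $G(t_1),\dots,G(t_w)$ within $\varepsilon$. Then it performs at least $cNw\ell$ nonlinear operations in the worst case.*

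**Theorem B.2** (Upper bounds). *Fix $w$ and $\rho\ge1$, and let $\log N\le b=O(\log N)$. For points in $[-\rho,\rho]^w$ and $q\in[-1,1]^N$, a deterministic real RAM without calls can approximate $\mathsf Kq$ within $\varepsilon$:*

- *(a) in time $O(N)$, if $L=O(\log N)$;*
- *(b) with $O(N\ell)+L^{O(1)}$ nonlinear operations and in time $O(N\ell^2)+L^{O(1)}$, if $w=1$ and $\ell\ge1$.*

**Corollary B.3** (Threshold). *In the setting of Theorem B.2, time $O(N)$ is possible if and only if $L=O(\log N)$.*

**Theorem B.4** (Free preprocessing). *Let $\ell_0\le\ell\le N$ and $L\ge4\log N$. For every skeleton of fan-out at most $2^b$ and depth less than $cN\ell/\log\ell$, there are $N$ points on a line and a distribution of $q\in[0,1]^N$ with the following property. Every $b$-program on this skeleton approximates $\mathsf Kq$ within $\varepsilon$ with probability less than $1/2$.*

*Consequently, consider a randomized real RAM with $b=\Theta(\log N)$, free preprocessing of the points, and unit-cost gates of degree $N^{O(1)}$. If it succeeds with probability $2/3$ on every input, it needs time $\Omega(N\ell/\log\ell)$, provided $\ell\le N$ exceeds a constant depending on these implied constants.*

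## C Algorithms

The algorithm is an FGT with polynomially small boxes. We may assume that $N$ is large. Put
$$g=\lceil N^{1/(4w)}\rceil,\qquad p=\lceil5w(2+L/\log N)\rceil.$$

1. Divide the cube into $g^w$ equal boxes, and locate each point using floors.
2. In each box, compute the moments $\sum_jq_j\xi_j^\alpha$ of total degree less than $p$. Here $\xi_j$ is the offset of $x_j$ from the center of its box.
3. For each pair of boxes, replace the kernel by its Taylor polynomial of total degree less than $p$ in the two offsets. Combine the tabulated coefficients with the moments to obtain one polynomial for each box.
4. Evaluate each box's polynomial at the points of that box.

**Proof of Theorem B.2.** On any line parametrized by arc length, the Gaussian has the form $\kappa e^{-(s-s_0)^2}$ with $\kappa\le1$. This has modulus at most $e$ when $|\operatorname{Im}s|\le1$. By Cauchy's estimate, the Taylor remainder at displacement $v$ is at most $e\|v\|^p$. Here $\|v\|\le2\rho\sqrt w/g\le N^{-1/(5w)}$. Each kernel entry therefore has error at most $e\varepsilon/N^2\le\varepsilon/N$.

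The time is $O(Np^w+\sqrt N\,p^{2w})$. In case (a), $p$ is constant and this is $O(N)$. In that case the $O(\sqrt N)$ table entries can also be computed to sufficient accuracy in time $o(N)$.

For (b), split the points of each box into groups of at most $p$, with at most $N/p+g$ groups in all. Apply Fact A.6 to each group in steps 2 and 4. Step 3 has no nonlinear operations. Since $\log p=O(\ell)$ and $\sqrt N\,p^2\le N+p^4$, both bounds follow. ∎

Part (b) also shows that Theorem B.1 is tight for every fixed $w$ when $b=\Theta(\log N)$ and $L=N^{o(1)}$. Compute the $Nw$ distances from sources to queries. Then evaluate the density of one source at the origin at these distances, with error $\varepsilon/N$.

## D Analysis

**Proposition D.1.** *Let $\ell$ be sufficiently large. Suppose a deterministic real RAM approximates $f(u)=\sum_{i=1}^ne^{-u_i}$ within $\varepsilon$ on $(0,1)^n$ and makes at most $n/4$ calls. Then it performs $\Omega(n\ell)$ nonlinear operations in the worst case.*

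**Proof.** Let $T$ be the worst-case number. We may assume $T\le n\ell$.

**Choosing a path.** Unroll the machine into a tree. Once the outcomes of tests and floors are fixed, all words and all table entries read are constants. Refine the tree by also branching on:

- the sign of each denominator;
- whether the argument of each floor is an integer;
- whether each radicand is zero, replacing the root by the constant $0$ if it is.

Each nonlinear operation has at most $2^{b+1}$ outcomes. So some path is followed on a set of volume at least $2^{-(b+1)T}$.

This path is a straight-line program with an output $F$, together with conditions $g=0$ or $g>0$, where each $g$ is affine in the registers. Add the conditions $u_i>0$ and $1-u_i>0$, and the conditions that each call's argument lies in its interval. There are at most $2T+2n$ strict conditions.

Each operation is analytic wherever the strict conditions preceding it hold. Hence the set $O$ where all strict conditions hold is open, and all registers are analytic on it. On a connected component of $O$, each equality holds either identically or on a null set.

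Let $W$ be the union of the components on which all equalities hold identically. Then $W$ is open and has volume at least $2^{-(b+1)T}$. Every point of $W$ follows the path, so
$$|F-f|\le\varepsilon\quad\text{on }W.$$

**Adding a barrier.** Let $B=\sum1/g$, summed over the strict conditions. We claim that $\{u\in W:B(u)\le C\}$ is compact for every $C>0$.

Take a sequence in this set converging to a point $u$. Along the sequence, every strict condition has $g\ge1/C$. By induction along the path, every register is defined and continuous near $u$, and every strict condition has $g(u)\ge1/C$. Thus $u\in O$. The component containing $u$ is open, so it meets the sequence and belongs to $W$. This proves the claim.

Choose $\tau>0$ so small that $U=\{y\in W:\tau B(y)\le\varepsilon\}$ has at least half the volume of $W$. Then $\operatorname{vol}U\ge2^{-\beta n}$ for $\beta=3b\ell$.

**Recovering the exponentials.** For $y\in U$, define on $W$
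$$\Psi(u)=F(u)+\tau B(u)-f(u)+\|u-y\|^2.$$
We have $\Psi(y)\le2\varepsilon$. Moreover, $\Psi(u)\le2\varepsilon$ implies $\tau B(u)+\|u-y\|^2\le3\varepsilon$. By the claim, $\Psi$ attains its minimum at some $u=u(y)\in W$, and $\|u-y\|\le\sqrt{3\varepsilon}$.

Since $W$ is open, $\nabla\Psi(u)=0$. Put $Y=-\nabla(F+\tau B)(u)$. Then $Y_i=e^{-u_i}+2(u_i-y_i)$, so
$$|u_i-y_i|\le2\sqrt\varepsilon,\qquad |Y_i-e^{-y_i}|\le6\sqrt\varepsilon.\tag{2}$$

**Bounding the degree.** Write each division as a reciprocal and a product, and apply Fact A.5 to $F+\tau B$. The resulting program for $Y$ has $M=O(T+n)$ products, reciprocals and square roots.

Introduce one variable $v$ for each of these, with an equation $v=gg'$, $vg=1$ or $v^2=g$. Treat the inputs, and the value and derivative of each call, as free variables. Then $g$ and $g'$ are affine in the free and earlier variables.

These $M$ quadratic equations define an algebraic set $V$ of degree at most $2^M$. Its projection to the free variables has finite fibers, so $\dim V\le3n/2$. Each pair $(u,Y)$ above is the image of a point of $V$ under one fixed affine map.

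**Comparing dimensions.** Let $k=\lfloor2^{\ell/12}\rfloor$ and $R=k^2$. For $0\le a,j<k$, inequality (2) gives
$$|u_i^aY_i^j-y_i^ae^{-jy_i}|\le(1+6\sqrt\varepsilon)^{2k}-1\le2^{-L/4}\le2^{-\beta R^5}.$$
Here we used $k\le L^{1/12}$ and $\beta R^5\le3\ell\,2^{-\ell/6}L$.

By Lemma E.1, the products $\prod_iu_i^{a_i}Y_i^{j_i}$, as functions of $y\in U$, span a space of dimension at least $(k^2/256)^n$. They are values of polynomials of degree at most $2kn$ on $V$. Fact A.4 and (1) give
$$(k^2/256)^n\le2^M(k+1)^{3n/2}e^{2n}.$$
Hence $M\ge n(\frac12\log k-O(1))$, and $T=\Omega(n\ell)$. ∎

**Proof of Theorem B.1.** Split an input of Proposition D.1, with $n=Nw$, into $N$ blocks $u\in(0,1)^w$. For each block, the quadratic
$$\sum_a(u_a-\lambda)^2-w\lambda$$
is positive at $\lambda=0$ and negative at $\lambda=1$. Let $\lambda\in(0,1)$ be its smaller root, and insert the source $x$ with $x_a=(u_a-\lambda)/\sqrt w$. Then $\|x\|^2=\lambda<1$, and
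$$\|x-t_a\|^2=\lambda+\sqrt w\,x_a+w/4=u_a+w/4.$$

Therefore $f=e^{w/4}\sum_aG(t_a)$. The reduction uses $O(Nw)$ nonlinear operations and no calls. Its error is at most $we^{w/4}\varepsilon\le2^w\varepsilon\le\sqrt\varepsilon$. Apply Proposition D.1 with $\ell-1$ in place of $\ell$. ∎

**Proof of Corollary B.3.** One direction is Theorem B.2(a). For the other, put $N-1$ sources on the first coordinate axis and add a point of charge zero at $-e_1/2$. If $L/\log N$ is unbounded, so is $\ell$, and Theorem B.1 with $w=1$ excludes time $O(N)$. ∎

## E Error Estimation

**Lemma E.1** (Independence under perturbation). *Let $R=k_1k_2$ be sufficiently large, and let $\psi_1,\dots,\psi_R$ be the functions $u^ae^{-ju}$ with integers $0\le a<k_1$ and $0\le j<k_2$. Let $\beta\ge1$, and let $U\subseteq[0,1)^n$ have volume at least $2^{-\beta n}$. Suppose that arbitrary functions $\tilde\psi_{i,r}:U\to\mathbb C$ satisfy*
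$$|\tilde\psi_{i,r}(y)-\psi_r(y_i)|\le\eta:=2^{-\beta R^5}.$$
*Then the products $\prod_{i=1}^n\tilde\psi_{i,r_i}$ span a space of dimension at least $(R/256)^n$.*

**Proof.**

**Finding a cube where $U$ is spread out.** Partition $[0,1)^n$ into cubes of side $h_0=2^{-2R^3}$, and take one in which $U$ has density at least $2^{-\beta n}$. Split the current cube into $R^n$ equal children. If some child has more than $2^n$ times the current density, move to it and repeat. Density never exceeds one, so there are at most $\beta$ moves.

We end at a cube $Q=\prod_i[z_i,z_i+h)$ with $h_0R^{-\beta}\le h\le h_0$. Index its children by $\sigma\in[R]^n$, and let $p_\sigma$ be the fraction of $U\cap Q$ in child $\sigma$. Then
$$p_\sigma\le(2/R)^n.\tag{3}$$
For $y\in Q$, write $t_i=(y_i-z_i)/h\in[0,1)$.

**Approximating powers of $t_i$.** The functions $\psi_r$ form a basis of solutions of the differential equation $\prod_{j<k_2}(\partial+j)^{k_1}\psi=0$, which has order $R$. So the matrix $(\psi_r^{(\nu)}(0))_{r,\,0\le\nu<R}$ is invertible. Its entries are integers of modulus at most $R^R$.

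By Cramer's rule, for each $\nu<R$ there is a combination $\chi_\nu$ of the $\psi_r$, of coefficient norm $2^{O(R^2\log R)}$, with $\chi_\nu(v)=v^\nu+O(v^R)$. Put $\Gamma=2^{R^3}$. Since $|\psi_r^{(R)}|\le(2R)^R$ on $[0,1]$, Taylor's theorem gives
$$|\chi_\nu(v)-v^\nu|\le\Gamma v^R\qquad(0\le v\le1).$$
Translation by $z_i\in[0,1]$ preserves the span of the $\psi_r$ and multiplies coefficient norms by at most $(2e)^R$. Hence $\chi_\nu(y_i-z_i)$ is a combination of the $\psi_r(y_i)$ with coefficient norm at most $\Gamma$.

In $h^{-\nu}\chi_\nu(y_i-z_i)$, replace each $\psi_r(y_i)$ by $\tilde\psi_{i,r}(y)$, and call the result $\theta_{i,\nu}(y)$. We have $h^{-R}\eta\le2^{2R^4+\beta R\log R-\beta R^5}\le h_0$. So on $U\cap Q$,
$$|\theta_{i,\nu}-t_i^\nu|\le\Gamma(h+h^{-R}\eta)\le2^{1-R^3}.\tag{4}$$

**Building nearly orthogonal vectors.** Let $\mathrm i=\sqrt{-1}$ and $\zeta(t)=(1+\mathrm it)/(1-\mathrm it)$. Define the unit vector
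$$v(t)=R^{-1/2}(\zeta(t)^\nu)_{0\le\nu<R}.$$
On $[0,1]$ we have $|\zeta(t)-\zeta(t')|\ge|t-t'|$. Summing a geometric series gives
$$|\langle v(t),v(t')\rangle|\le\min\Big\{1,\frac{2}{R|t-t'|}\Big\}.$$

Now $\zeta(t)^\nu=P_\nu(t)/(1-\mathrm it)^{R-1}$, where $P_\nu(t)=(1+\mathrm it)^\nu(1-\mathrm it)^{R-1-\nu}$ has coefficient norm at most $2^{R-1}$. In the numerators of $v(t_i)$, replace the powers of $t_i$ by the corresponding $\theta$'s. By (4), the resulting vector $\tilde v_i(y)$ is within distance $1/(3R)$ of $v(t_i)$. Inner products therefore change by at most $1/R$.

For each $\sigma$ with $p_\sigma>0$, choose a point $y^\sigma\in U$ in that child. Then $\|\tilde v_i(y^\sigma)\|^2\ge3/4$. With $j=|\sigma_i-\sigma'_i|$, we also have
$$|\langle\tilde v_i(y^\sigma),\tilde v_i(y^{\sigma'})\rangle|\le\frac5{j+1}.\tag{5}$$
Indeed, the left side is always at most $5/4$, and for $j\ge4$ it is at most $2/(j-1)+1/R\le3/(j-1)$.

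**Bounding the rank.** Put $\phi_\sigma=\bigotimes_i\tilde v_i(y^\sigma)$ and $S=\sum_\sigma p_\sigma\phi_\sigma\phi_\sigma^*$. Then $\operatorname{tr}S\ge(3/4)^n$. By (3) and (5),
$$\operatorname{tr}S^2=\sum_{\sigma,\sigma'}p_\sigma p_{\sigma'}|\langle\phi_\sigma,\phi_{\sigma'}\rangle|^2\le\Big(\frac2R\sum_{j\in\mathbb Z}\frac{25}{(|j|+1)^2}\Big)^n\le\Big(\frac{116}R\Big)^n.$$
Cauchy–Schwarz on the eigenvalues gives
$$\operatorname{rank}S\ge\frac{(\operatorname{tr}S)^2}{\operatorname{tr}S^2}\ge(R/256)^n.$$

Up to a nonzero factor depending only on $\sigma$, each coordinate of $\phi_\sigma$ is a fixed combination of the products in the lemma, evaluated at $y^\sigma$. So their span has dimension at least $\operatorname{rank}S$. ∎

## F FGT with Free Preprocessing

### F.1 Circuit Lemma

A *circuit graph* is a directed acyclic graph with designated inputs and outputs. Once its wires receive weights, each non-input node computes the weighted sum of its predecessors, so the graph computes a matrix.

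For $u\in[0,1)^n$, define the $n\times m$ matrix
$$A(u)_{ij}=e^{-2^ju_i}\qquad(i\in[n],\ 0\le j<m).$$

**Lemma F.1.** *Let $m$ be sufficiently large, $R=2^m$ and $\beta\ge1$. Fix a circuit graph with $m$ inputs, $n$ outputs and $s<nm/(4\log(m+1))$ wires. Let $U$ be the set of $u$ for which some weights compute $A(u)$ with entrywise error less than $2^{-2\beta R^5}$. Then $\operatorname{vol}U<2^{-\beta n}$.*

**Proof.** The set $U$ is relatively open, hence measurable. Give each node $v$ a vector $X_v\in\mathbb C^m$, representing its linear form. Give each wire $e$ a weight $\alpha_e$ and a vector $Z_e\in\mathbb C^m$. Require that the inputs carry the standard basis vectors, that every other node carries the sum of its incoming $Z_e$, and that
$$Z_e=\alpha_eX_v\quad\text{for each wire }e\text{ leaving }v.$$

The last condition says that $\begin{pmatrix}1&X_v\\ \alpha_e&Z_e\end{pmatrix}$ has rank one. In these coordinates it defines an affine chart of the Segre variety $\mathbb P^1\times\mathbb P^m$, which has degree $m+1$. The other conditions are affine. By Fact A.3, the solution set $V$ has degree at most $(m+1)^s$. The weights determine all other coordinates, so $\dim V=s$.

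Suppose that $\operatorname{vol}U\ge2^{-\beta n}$. For each $u\in U$, choose weights as in the statement, and let $Y$ be the matrix they compute. Every integer $0\le r<R$ is a sum of distinct powers $2^j$ with $j<m$. The corresponding product of entries $Y_{ij}$ is within $2m\cdot2^{-2\beta R^5}\le2^{-\beta R^5}$ of $e^{-ru_i}$.

Apply Lemma E.1 with $k_1=1$ and $k_2=R$. Its products are polynomials of degree at most $nm$ on $V$, so Fact A.4 and (1) give
$$2^{(m-8)n}\le(m+1)^s\binom{nm+s}{s}\le(m+1)^{2s}e^n.$$
For $m\ge20$, this contradicts the bound on $s$. ∎

### F.2 Linearization Lemma

**Lemma F.2.** *Let $\mathsf K_0$ be a real $n\times n$ matrix. Let $F$ be computed by a straight-line program with $T$ gates of degree at most $2^b$. Suppose that $\|F(q)-\mathsf K_0q\|_\infty\le2\varepsilon$ on a set $W\subseteq[0,1]^n$ of volume at least $2^{-bT-1}$.*

*Then there are $q^*\in W$ and $J\subseteq[n]$, with $|J|\le(4n+4bT+2)/L$, such that every $v\in[0,1]^n$ can be changed in the coordinates $J$ to a vector $v'\in\mathbb R^n$ with*
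$$\|(DF(q^*)-\mathsf K_0)v'\|_\infty\le4n\sqrt\varepsilon.$$

**Proof.** The map $H(q)=(F(q)-\mathsf K_0q)/(4\varepsilon)$ is smooth on the open set where the program is defined. For $I,J\subseteq[n]$ of equal size, consider
$$\Phi(q)=(H_I(q),\,q_{J^c}).$$
It maps $W$ into a cube of volume one, and its Jacobian determinant is $\pm\det(DH)_{I,J}$.

Fix a value of $\Phi$. Each preimage with nonzero Jacobian determinant gives a solution of a system in $n+T$ variables, consisting of the $T$ gate equations and $n$ affine equations. This solution is nonsingular, because $\partial_3P\ne0$ at every gate. By Fact A.3, there are at most $2^{bT}$ such preimages. The area formula gives
$$\int_W|\det(DH)_{I,J}|\,dq\le2^{bT}.$$

Sum over the at most $4^n$ pairs $(I,J)$. We obtain a point $q^*\in W$ at which every minor of $M=DH(q^*)$ has modulus at most $2^{2n+2bT+1}$.

Choose $(I,J)$ to maximize $|\det M_{I,J}|\,\varepsilon^{|J|/2}$, counting the empty minor as $1$. The maximum is at least $1$, which gives the bound on $|J|$. Each entry of the Schur complement of $M_{I,J}$ is, up to sign, a minor of order $|J|+1$ divided by $\det M_{I,J}$. By maximality, its modulus is at most $\varepsilon^{-1/2}$.

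Set $v'_{J^c}=v_{J^c}$ and $v'_J=-M_{I,J}^{-1}M_{I,J^c}v_{J^c}$. Then $Mv'$ vanishes on $I$, and on $I^c$ it equals the Schur complement applied to $v_{J^c}$. Hence $\|Mv'\|_\infty\le n\varepsilon^{-1/2}$. Since $DF(q^*)-\mathsf K_0=4\varepsilon M$, the lemma follows. ∎

### F.3 Proof of Main Result with Free Preprocessing

**Proof of Theorem B.4.** Put
$$m=\lfloor\ell/6\rfloor,\quad R=2^m,\quad n=m\lfloor N/(2m)\rfloor\ge N/3,\quad n'=\lceil n/2\rceil,\quad\beta=4bm.$$
For small enough $c$, the depth $T$ of the skeleton is less than $nm/(32\log(m+1))$.

**The points.** There are $n/m$ clusters, each with $m$ sources and $m$ targets. Relative to the origin of its cluster, the source of *type* $j$ lies at $-2^{j-1}$, for $0\le j<m$. Target $i\in[n]$ lies at $u_i\in[0,1)$, where $u$ will be chosen below. Consecutive origins are at distance $R+1+\sqrt{\ln(N/\varepsilon)}$.

The sources receive independent uniform charges in $[0,1]$. The targets and the remaining $N-2n$ points, placed anywhere, receive charge zero.

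Kernel entries between different clusters are at most $\varepsilon/N$. Let $\mathsf K_0$ be the target-by-source matrix with these entries set to zero. Within a cluster, its entries are
$$e^{-u_i^2}\cdot e^{-4^{j-1}}\cdot A(u)_{ij}.\tag{6}$$

**From a program to a circuit.** Suppose that, for a given $u$, some $b$-program on the skeleton succeeds with probability at least $1/2$. Then some leaf is reached with a correct answer on a set of source charges of volume at least $2^{-bT-1}$. On that set, the outputs $F$ at the targets are within $2\varepsilon$ of $\mathsf K_0q$.

Take $q^*$ and $J$ from Lemma F.2. Since $T\le nm$,
$$m|J|\le10bnm^2/L=10nm^22^{-\ell}\le n/2.$$
So at least $n'$ targets lie in clusters with no source in $J$. Keep the first $n'$ of them.

For each type $j$, apply the lemma to the indicator vector of the sources of that type. Let $C$ be the $n\times m$ matrix whose columns are the modified vectors. Each row of $C$ outside $J$ has one nonzero entry, so $C$ is computed with at most $n+m|J|$ wires. By the chain rule, $DF(q^*)$ is computed with at most $2T$ wires, on the graph given by the path to the leaf.

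On the kept targets, the entries of $\mathsf K_0C$ are exactly (6). Compose the two circuits and rescale rows and columns. This gives a circuit with at most $2T+3n$ wires that computes the kept rows of $A(u)$ with error at most
$$4n\sqrt\varepsilon\,e^{1+R^2}\le2^{-L/4+O(R^2)}<2^{-2\beta R^5}.$$
The first inequality uses $L\ge4\log N$. The second holds for large $\ell$, because $R^2\le L^{1/3}$ and $2\beta R^5\le8m\,2^{-\ell/6}L$.

**Choosing the points.** The graph of this circuit and the set of kept targets depend only on the leaf and on $J$. There are at most $2^{bT+n}\le2^{\beta n'}$ possibilities. For large $m$, each graph has at most
$$2T+3n<\frac{n'm}{4\log(m+1)}$$
wires. By Lemma F.1, each can reach the stated accuracy only on a set of $u\in[0,1)^n$ of volume less than $2^{-\beta n'}$. These sets do not cover the cube. Any $u$ outside their union proves the first assertion.

**Simulating a real RAM.** We may assume that the machine runs for $T\le N^2$ steps. Use a skeleton in which each branch announces the outcome of the latest test or floor and the two operands of the next gate. Treat a zero radicand as a test outcome, and append $N$ steps that copy the outputs. This skeleton has fan-out $N^{O(1)}$ and depth $O(T+N)$. It depends on neither the points nor the coins.

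Once the points and coins are fixed, the announced outcomes determine all words and addresses. Values read from preprocessed memory are then constant gates. The machine is thus a $b'$-program on this skeleton with $b'=\Theta(\log N)$, which changes $\ell$ by $O(1)$.

Choose the hard points for the skeleton. By averaging, some setting of the coins succeeds with probability at least $2/3$ over the hard charges. The first assertion gives $T+N=\Omega(N\ell/\log\ell)$, and the result follows for large $\ell$. ∎
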